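# Approximating Steiner Multicuts Below the Square of the Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Steiner multicut* problem asks for a cheapest set of edges in an undirected graph whose deletion disconnects each of $k$ given sets of nodes. Klein, Plotkin, Rao and Tardos approximated it within $O(\log^3(kt))$, where $t$ is the size of the largest set. Gupta, Nagarajan and Ravi lowered the ratio to $O(\log k\log T)$, where $T\le kt$ is the total number of terminals.

We give a randomized polynomial-time algorithm with ratio $O(\log k\,\log^{3/4}T\,(\log\log T)^2)$, for arbitrary undirected graphs with nonnegative capacities and arbitrary terminal sets. The same algorithm also has ratio $O(\log k\,\sqrt{\log T\log t}\,(\log\log T)^{3/2})$, which is smaller when the sets are small.

## 1 Introduction

### Steiner Multicuts

An instance of the Steiner multicut problem consists of a capacitated undirected graph and $k$ sets of terminals. We must delete edges of least total capacity so that no set remains inside one connected component. Let $t$ be the size of the largest set and $T$ the size of the union of the sets.

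Klein, Plotkin, Rao and Tardos [13] obtained the ratio $O(\log^3(kt))$, and noted that the results for pairs give $O(t\log k)$. Later progress came through the more general requirement cut problem. Using tree embeddings [8], Nagarajan and Ravi [16] reached $O(\log k\log n)$ on $n$-node graphs, and Gupta, Nagarajan and Ravi [9] reached $O(\log k\log T)$. As far as we know, this is the best published bound for general instances.

For very small sets, Schwartz and Sharoni [19] gave an algorithm for requirement cut whose ratio on our problem is $O(t\log k\sqrt{\log T}\log\log T)$. Mallek and Simonov [15] treat special classes of graphs. Jozefiak and Shepherd [12] approximate the related minimum-ratio Steiner cut within $O(\log n)$.

The factor $\log k$ is already needed on stars, where the problem contains set cover [16]. The factor $\log T$ is the price of the tree embedding. We reduce this second factor, and obtain the ratio $O(\alpha\log k)$, where

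$$\alpha=\min\Big\{\log^{3/4}T\,(\log\log T)^2,\ \ \sqrt{\log T\log t}\,(\log\log T)^{3/2}\Big\}.$$

In the parameters of [13] this is $O(\log^{7/4}(kt)(\log\log(kt))^2)$. The bound $O(t\log k)$ remains preferable when $t=o(\alpha)$. Our solution is compared with the optimum multicut rather than with a flow, so we claim no new max-flow min-cut theorem.

### Potentials

As in [13], we repeatedly remove a cut whose capacity is small relative to the number of sets it separates. Our cuts are level sets of *potentials*, that is, of real functions on the nodes with small electrical energy. We find them in three steps.

First, we choose conductances for which an unknown good cut is covered by smooth functions at several scales. The total loss over all scales is about $\sqrt{\log T}$. This step is modelled on Gustin's boxing inequality [10] and on Ledoux's semigroup proof of Buser's inequality [14]. We bound the gradient of a random walk kernel by its entropy increments, as in [5]. The conductances come from multiplicative updates [2], which were applied to electrical networks in [7].

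Second, if each set is replaced by a list of $M$ terminals, then a semidefinite program finds a potential with a further loss of about $\sqrt{\log M}$. The rounding is a smooth variant of the orthogonal separators of Chlamtáč, Makarychev and Makarychev [6]. These two steps give the second term of $\alpha$. It parallels the bounds for unique games [6] and small-set expansion [4], which build on [3].

Third, we shorten the lists. We run a random walk $h$ times longer than the time scale of the potential, and condition on its endpoint. This loses about $\sqrt{(\log T)/h}$ and leaves lists with $\log M$ about $h$. Running a walk beyond its escape time is an idea from work on small-set expansion [1, 17, 18]. The losses of the second and third steps add rather than multiply, so $h\approx\sqrt{\log T}$ makes both about $\log^{1/4}T$. We keep them apart by a relative entropy estimate. Hajiaghayi [11] uses relative entropy for a similar purpose in constructing tree cut sparsifiers.

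### Running Times

The algorithm solves polynomially many linear systems and semidefinite programs. We have not tried to reduce the degree of the polynomial or the constants, which are large.

## 2 Steiner Multicuts

In this section we state the main theorem and reduce it to the problem of finding a single cut.

### 2.1 Definitions

Let $G=(V,E)$ be an undirected graph with nonnegative rational capacities $u(e)$. The terminal sets are $S_1,\dots,S_k$, each with at least two nodes. Put $X=\bigcup_iS_i$, $T=|X|$ and $t=\max_i|S_i|$. A *multicut* is a set of edges whose deletion leaves no $S_i$ inside one component.

For $U\subseteq V$, let $\Gamma(U)$ be the set of edges with exactly one end in $U$, and let $u(U)$ be their total capacity. Let $d(U)$ be the number of sets $S_i$ that meet both $U$ and $V\setminus U$. The *ratio* of $U$ is $u(U)/d(U)$, taken to be infinite if $d(U)=0$. In asymptotic bounds, and in the definition of $\alpha$, every logarithm is taken to be at least 1.

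### 2.2 From small-ratio cuts to multicuts

**Theorem 2.1** There is a randomized polynomial-time algorithm that returns a multicut whose capacity, with probability at least $1/2$, is $O(\alpha\log k)$ times the minimum.

The theorem is a consequence of the following one, whose proof occupies Sections 3 and 4.

**Theorem 2.2** Let $G$ be connected with positive capacities, and let $B>0$ be given. Suppose that some $U^*\subseteq V$ has $u(U^*)\le B$ and $d(U^*)\ge k/2$. Then in polynomial time, with probability at least $1/2$, one can find a cut of ratio $O(\alpha B/k)$.

*Proof of Theorem 2.1:* Delete the edges of capacity zero, discard the sets that are now separated, and treat each component on its own. We may thus assume that $G$ is connected with positive capacities. By trying powers of two, we may also assume that we know $B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$.

Suppose that $k'$ sets are not yet separated. Put each component of an optimum solution into $U^*$ independently with probability $1/2$. Then $u(U^*)\le\mathrm{OPT}$, and each set is separated with probability at least $1/2$. So Theorem 2.2 applies to the remaining sets. It yields a cut that separates some number $d\ge1$ of them and has capacity $O(\alpha B)\,d/k'$.

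Add this cut to the solution and repeat. The fractions $d/k'$ sum to at most $1+\ln k$. Repeating each call makes the total failure probability at most $1/2$. If the process fails to finish, we return all edges. ∎

## 3 From Cuts to Potentials

In this section we show that the cut $U^*$ gives rise to a potential of small energy, for conductances that we can compute.

### 3.1 Definitions

Merge parallel edges and scale the capacities so that $B=1$. Choose any *root* $r_i\in S_i$ for each $i$. Let $I$ be the set of indices with $r_i\notin U^*$ and $S_i\cap U^*\ne\emptyset$. After complementing $U^*$ if necessary, $|I|\ge k/4$. For $i\in I$ fix $x_i\in S_i\cap U^*$. The objects $U^*$, $I$ and $x_i$ are used only in the analysis.

Let $g=\max\{\lceil\ln 3T\rceil,g_0\}$, where the integer $g_0$ is a sufficiently large absolute constant. Put

$$q=\lceil3\log_2g\rceil,\quad \epsilon=4^{-q},\quad m=2g,\quad J=\sqrt{qg},\quad \tau_j=4^{j-m}(10^4J)^{-2}\quad(j\in\mathbb Z).$$

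Thus $g^3\le2^q\le2g^3$ and $2^m\ge T$.

Let $p$ be a probability distribution on $E$ with all $p_e>0$. Give edge $e$ the conductance $c_e=u(e)^2/p_e$. For functions $a,b$ on $V$ define

$$\mathcal E(a,b)=\sum_{xy\in E}c_{xy}(a(x)-a(y))(b(x)-b(y)),\qquad \Delta a(x)=\sum_{y:\,xy\in E}c_{xy}(a(x)-a(y)),$$

and write $\mathcal E(a)=\mathcal E(a,a)$.

Let $\eta(x,z)$ be the probability that $z$ is the first terminal visited by the random walk from $x$ with these conductances, counting the visit at time zero. Define $\mu=0$ outside $X$, and for $z\in X$ let

$$\mu(z)=\frac1T+\frac{|\{i:r_i=z\}|}{k}+\frac12\sum_{xy\in E}p_{xy}\big(\eta(x,z)+\eta(y,z)\big).$$

The total mass of $\mu$ is 3. We write $\langle a,b\rangle=\sum_{z\in X}\mu(z)a(z)b(z)$ and $\|a\|^2=\langle a,a\rangle$. Quadratic forms extend to vector-valued functions by summing over coordinates. Euclidean length is denoted by $|\cdot|$, and $0\ln0=0$.

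For $\beta:V\to\mathbb R_{\ge0}$ let

$$\mathrm{gain}(\beta)=\sum_i\max_{x\in S_i}|\beta(x)^2-\beta(r_i)^2|,\qquad \mathrm{cost}(\beta)=\|\beta\|\sqrt{\mathcal E(\beta)}.$$

The first lemma is the threshold argument from Cheeger's inequality.

**Lemma 3.1** Given $\beta$ with positive gain, one can find a cut of ratio at most $2\,\mathrm{cost}(\beta)/\mathrm{gain}(\beta)$.

*Proof:* Replace $\beta(x)$ by the harmonic extension $\sum_z\eta(x,z)\beta(z)$. This changes neither the gain nor the norm, and it does not increase the energy. Let $U_s=\{x:\beta(x)^2>s\}$. Then $\int_0^\infty d(U_s)\,ds\ge\mathrm{gain}(\beta)$, while by Cauchy–Schwarz

$$\int_0^\infty u(U_s)\,ds=\sum_{xy\in E}u(xy)|\beta(x)^2-\beta(y)^2|\le\sqrt{\mathcal E(\beta)}\Big(2\sum_{xy\in E}p_{xy}(\beta(x)^2+\beta(y)^2)\Big)^{1/2}.$$

Since $\beta(x)^2\le\sum_z\eta(x,z)\beta(z)^2$, the last factor is at most $2\|\beta\|$. One of the level sets therefore has the required ratio. ∎

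For a function $a$ on $X$, let $R_ja$ be the function $b$ on $V$ that solves $\mu b+\tau_j\Delta b=\mu a$. It is the unique minimizer of $\|b-a\|^2+\tau_j\mathcal E(b)$, and

$$\tau_j\mathcal E(R_ja,b')=\langle a-R_ja,b'\rangle\qquad\text{for every }b':V\to\mathbb R.\tag{1}$$

The matrix $\mu+\tau_j\Delta$ is positive definite and irreducible, with nonpositive entries off the diagonal. Its inverse is therefore positive. Hence $R_j$ is a Markov kernel from $V$ to $X$ with positive entries $R_j(x,z)$. On $X$ it is reversible with respect to $\mu$, and it tends to the identity as $j\to-\infty$.

Substitution in the defining equation gives $(\tau_j-\tau_n)R_nR_j=\tau_jR_j-\tau_nR_n$. In particular the kernels commute. With $Q_j=\frac14\mathrm{Id}+\frac34R_{j+1}$ on $X$, and $K_j=R_{j-q}R_j$, we get

$$R_{j+1}=R_jQ_j,\qquad R_j=\epsilon R_{j-q}+(1-\epsilon)K_j.\tag{2}$$

**Lemma 3.2** If $a\ge0$ is not identically zero and $b=R_ja$, then $4\tau_j\mathcal E(\sqrt b)\le\langle a,\ln a\rangle-\langle b,\ln b\rangle$.

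*Proof:* The inequality $4(\sqrt s-\sqrt{s'})^2\le(s-s')(\ln s-\ln s')$ and (1) bound the left side by $\langle a-b,\ln b\rangle$. Now use $a\ln b\le a\ln a+b-a$ and $\langle b-a,1\rangle=0$. ∎

### 3.2 Computing the conductances

For a Markov kernel $K$ from $V$ to $X$ and an edge $e=xy$, let $H_e(K)^2=\sum_z(\sqrt{K(x,z)}-\sqrt{K(y,z)})^2$. Define

$$\Lambda_e=\sum_{j=0}^m\tau_j\Big(H_e(K_j)^2+(m+1)\epsilon^2H_e(R_{j-q})^2\Big).$$

**Lemma 3.3** For every $p$ we have $\sum_ec_e\Lambda_e\le J^2$.

*Proof:* Let $\Phi(K)=\sum_{x,z\in X}\mu(x)K(x,z)\ln K(x,z)$. This function is convex, and on Markov kernels its values lie in $[-3g,0]$. Applying Lemma 3.2 to the columns of $K$ gives

$$4\tau_j\sum_ec_eH_e(R_jK)^2\le\Phi(K)-\Phi(R_jK).\tag{3}$$

So multiplication on the left by $R_j$ does not increase $\Phi$. By convexity, the same holds for $Q_j$.

Write $\Phi_j=\Phi(R_j)$. On $X$ we have $R_{j+1}=\frac14R_j+\frac34R_{j+1}R_j$ and $R_{j+1}R_j=Q_j\cdots Q_{j-q}K_j$. Hence $\Phi_{j+1}\le\frac14\Phi_j+\frac34\Phi(K_j)$. Together with (3) for $K=R_{j-q}$, this gives

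$$4\tau_j\sum_ec_eH_e(K_j)^2\le\Phi_{j-q}-\Phi(K_j)\le(\Phi_{j-q}-\Phi_j)+\tfrac43(\Phi_j-\Phi_{j+1}).$$

Summed over $j$, the right side telescopes to at most $3g(q+\frac43)$. So the first terms of $\Lambda_e$ contribute at most $(\frac34q+1)g$.

By (3) for $K=\mathrm{Id}$ and $\tau_j=\tau_{j-q}/\epsilon$, the second terms contribute at most $(m+1)^2\epsilon g\le g$. The total is at most $qg$. ∎

Call $p$ *good* if $\sum_{e\in\Gamma(U^*)}c_e\sqrt{\Lambda_e}\le2J$.

**Lemma 3.4** In polynomial time one can compute a list of distributions, at least one of which is good.

*Proof:* Put $\ell_e=c_e\sqrt{\Lambda_e}/u(e)$. Lemma 3.3 says that $\sum_ep_e\ell_e^2\le J^2$.

We maintain weights on the edges, all initially 1. In each round, let $p'$ be the normalized weights, and add $p_e=\frac12p'_e+\frac1{2|E|}$ to the list. Compute the numbers $\ell_e$ for this $p$. Then multiply the weight of $e$ by $\exp(\delta\ell_e)$, where $\delta=1/(10J\sqrt{2|E|})$.

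We have $\delta\ell_e\le1/10$ and $\sum_ep'_e\ell_e\le\sqrt2J$. So one round multiplies the total weight by at most $1+1.1\sqrt2\,\delta J\le\exp(1.6\,\delta J)$. After $N=\lceil3\ln(2|E|)/(\delta J)\rceil$ rounds, the average of $\ell_e$ over the rounds is thus at most $1.6J+\ln|E|/(\delta N)\le2J$ for every $e$. Since $u(U^*)\le1$, some round has $\sum_{e\in\Gamma(U^*)}u(e)\ell_e\le2J$. ∎

### 3.3 Decomposition of a cut

We now cover $U^*$ by smooth functions, working from coarse scales to fine ones. Each scale pays only for what the coarser scales left uncovered.

**Lemma 3.5** Let $p$ be good. There are $\psi_0,\dots,\psi_m:X\to[0,1]$ such that, with $a_j=R_j\psi_j$ and $A=\sum_ja_j$,

(a) $\sum_j\langle\psi_j,1\rangle/\sqrt{\tau_j}\le4\cdot10^4J$;

(b) $A(x_i)\ge0.99$ for all $i\in I$;

(c) $\sum_{i\in I}A(r_i)\le k/500$.

*Proof:* Let $f$ be the indicator function of $U^*$. On $X$, define $F_m=\psi_m=f$, and for $j=m-1,\dots,0$ let

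$$F_j=\max\{f,\,Q_jF_{j+1}\},\qquad\psi_j=F_j-Q_jF_{j+1}.$$

All these functions take values in $[0,1]$. Let $A_j=R_jF_j$. By (2), $A_j=\sum_{n\ge j}a_n$, so $A=A_0\le1$ on all of $V$.

Put $D_j=\langle f,1-A_j\rangle\ge0$. Since $F_j=1$ on $U^*\cap X$, we have for $j<m$

$$\psi_j=\tfrac34f\cdot(1-A_{j+1}),\qquad\langle\psi_j,1\rangle=\tfrac34D_{j+1}.\tag{4}$$

For the same reason, (1) gives $D_j=\tau_j\mathcal E(A_j,f)$. As $\sum_{j\le n}\sqrt{\tau_j}\le2\sqrt{\tau_n}$, it follows that

$$\sum_{j=0}^m\frac{D_j}{\sqrt{\tau_j}}\le2\sum_{xy\in\Gamma(U^*)}c_{xy}\sum_{n=0}^m\sqrt{\tau_n}\,|a_n(x)-a_n(y)|.$$

Consider an edge $e=xy$. For any Markov kernel $K$ and $0\le\psi\le1$, Cauchy–Schwarz gives $|K\psi(x)-K\psi(y)|\le H_e(K)\sqrt{2K\psi(x)+2K\psi(y)}$. By (2), therefore,

$$|a_n(x)-a_n(y)|\le2\epsilon H_e(R_{n-q})+H_e(K_n)\sqrt{2a_n(x)+2a_n(y)}.$$

Now $\sum_n(2a_n(x)+2a_n(y))\le4$, because $A\le1$. A second use of Cauchy–Schwarz gives $\sum_n\sqrt{\tau_n}|a_n(x)-a_n(y)|\le3\sqrt{\Lambda_e}$. Since $p$ is good,

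$$\sum_{j=0}^mD_j/\sqrt{\tau_j}\le12J.\tag{5}$$

By (4) and (5), the terms $j<m$ in (a) sum to at most $18J$. The term $j=m$ is at most $3\cdot10^4J$. This proves (a).

For (b), we have $1-A(x_i)\le TD_0\le12TJ\sqrt{\tau_0}\le0.0012$.

For (c), note that $R_0$ and the $Q_j$ preserve $\langle\cdot,1\rangle$. Hence

$$\langle1-f,A\rangle=\langle F_0-f,1\rangle+D_0=\sum_{j<m}\langle\psi_j,1\rangle+D_0\le\sum_jD_j\le12J\sqrt{\tau_m}=0.0012.$$

By the definition of $\mu$, $\sum_{i\in I}A(r_i)\le k\langle1-f,A\rangle$. ∎

### 3.4 From decomposition to a potential

Let $\nu_{i,j}(y)=\max_{x\in S_i}R_j(x,y)$. Consider the condition

$$\sum_i\nu_{i,j}(y)\le2k\sqrt{g/\tau_j}\;\mu(y)\qquad\text{for all }j\le m\text{ and }y\in X.\tag{6}$$

**Lemma 3.6** In polynomial time one can either verify (6) or find a cut of ratio at most $1/k$.

*Proof:* Since $\mu\ge1/T$ on $X$, the left side of (6) is at most $kT\sum_x\mu(x)R_j(x,y)=kT\mu(y)$. So (6) holds for $j\le0$, and we test the other values of $j$.

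Suppose it fails for $j$ and $y$, and let $\beta=\sqrt{R_j(\cdot,y)}$. Then $\|\beta\|^2=\mu(y)$. By Lemma 3.2 and Jensen's inequality, $4\tau_j\mathcal E(\beta)\le\mu(y)\ln(3/\mu(y))\le g\mu(y)$. So $\mathrm{cost}(\beta)\le\frac12\sqrt{g/\tau_j}\,\mu(y)$.

On the other hand $\sum_iR_j(r_i,y)\le k\mu(y)$, so $\mathrm{gain}(\beta)\ge k\sqrt{g/\tau_j}\,\mu(y)$. Apply Lemma 3.1. ∎

Under (6), a function of small energy changes little along short walks from the terminal sets.

**Lemma 3.7** Assume (6). For every vector-valued $\beta$ on $V$ and every $j\le m$,

$$\sum_i\sum_{y\in X}\max_{x\in S_i}R_j(x,y)|\beta(x)-\beta(y)|^2\le70k\sqrt{g\tau_j}\,\mathcal E(\beta).$$

*Proof:* Denote the left side by $\Xi_j^2$, and let $n<j$. For each $i$ and $y$, choose $x=x(i,y)$ attaining the maximum in $\Xi_{n+1}^2$. By (2),

$$\Xi_{n+1}^2=\sum_{i,y,y'}R_n(x,y')Q_n(y',y)\,|\beta(x)-\beta(y)|^2.$$

Split the difference at $\beta(y')$ and apply the triangle inequality in this weighted $\ell_2$ space. The part $\beta(x)-\beta(y')$ has norm at most $\Xi_n$, since $\sum_yQ_n(y',y)=1$. By (6), the part $\beta(y')-\beta(y)$ has squared norm at most $2k\sqrt{g/\tau_n}$ times

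$$\sum_{y,y'}\mu(y')Q_n(y',y)|\beta(y')-\beta(y)|^2=\tfrac32\langle\beta-R_{n+1}\beta,\beta\rangle=6\tau_n\mathcal E(R_{n+1}\beta,\beta)\le6\tau_n\mathcal E(\beta).$$

The last step uses $\mathcal E(R_{n+1}\beta)\le\mathcal E(\beta)$, which follows from the minimizing property of $R_{n+1}\beta$.

Thus $\Xi_{n+1}\le\Xi_n+(12k\sqrt{g\tau_n}\,\mathcal E(\beta))^{1/2}$. Since $\Xi_n\to0$ as $n\to-\infty$, summing the geometric series proves the lemma. ∎

**Lemma 3.8** Let $p$ be good and assume (6). There are $j\in\{0,\dots,m\}$ and $I'\subseteq I$ with the following property. Put

$$\tau=\tau_j,\quad \kappa=\frac{10^{-7}k}{qJ\sqrt\tau},\quad P=g^5,\quad Z=\{r_i:i\in I'\},\quad\omega(y)=\sum_{i\in I'}R_{j-q}(x_i,y).$$

Then there are $\varphi:V\to\mathbb R_{\ge0}$ vanishing on $Z$, and $\rho:X\to[0,P]$, such that

(a) $\mu\varphi+\tau\Delta\varphi=\mu\rho\varphi$ outside $Z$;

(b) $\|\varphi\|^2+\tau\mathcal E(\varphi)=\langle\rho\varphi,\varphi\rangle=1$;

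(c) the number $\kappa^*=\sum_y\omega(y)\varphi(y)^2$ is at least $\kappa$.

*Proof:* Take the functions of Lemma 3.5. Let $\theta$ range over $2^{-1},\dots,2^{-q}$, and define

$$\sigma_{j,\theta}=\sum_{i\in I:\ a_j(r_i)\le\theta}\ \ \sum_{y:\ a_j(y)\ge2\theta}R_{j-q}(x_i,y).$$

For a number $a\in[0,1]$, the values $\theta\le a/2$ sum to at least $a/4-2^{-q}$, and the values $\theta<a$ sum to at most $2a$. Also $R_{j-q}a_j\ge a_j-\epsilon$ by (2). Consequently

$$\sum_{j,\theta}\theta\sigma_{j,\theta}\ge\sum_{i\in I}\Big(\tfrac14A(x_i)-2(m+1)2^{-q}-2A(r_i)\Big)\ge\frac{|I|}5-\frac k{250}\ge\frac k{25}.$$

By Lemma 3.5(a), $\sum_{j,\theta}\langle\psi_j,1\rangle/\sqrt{\tau_j}\le4\cdot10^4qJ$. So some pair $j,\theta$ has $\sigma_{j,\theta}>0$ and $\sigma_{j,\theta}\ge2\kappa\langle\psi_j,1\rangle/\theta$. Fix this pair, and let $I'=\{i\in I:a_j(r_i)\le\theta\}$.

The function $b=\min\{1,\max\{0,a_j/\theta-1\}\}$ vanishes on $Z$, and $\sum_y\omega(y)b(y)^2\ge\sigma_{j,\theta}$. Since $b^2\le a_j/\theta$, we have $\|b\|^2\le\langle\psi_j,1\rangle/\theta$. Since $b$ is a nondecreasing $(1/\theta)$-Lipschitz function of $a_j$, (1) gives

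$$\tau\mathcal E(b)\le\tau\mathcal E(a_j,b)/\theta=\langle\psi_j-a_j,b\rangle/\theta\le\langle\psi_j,1\rangle/\theta.$$

Hence $\sum_y\omega(y)b(y)^2\ge\kappa(\|b\|^2+\tau\mathcal E(b))$.

Let $\varphi$ maximize $\sum_y\omega(y)\varphi(y)^2$ among the functions that vanish on $Z$ and have $\|\varphi\|^2+\tau\mathcal E(\varphi)=1$. Taking absolute values does not increase the energy, so we may assume $\varphi\ge0$. Comparison with $b$ proves (c). The Lagrange condition is (a) with $\rho=\omega/(\kappa^*\mu)$, and (b) follows.

Finally, (6) gives

$$\omega(y)\le\sum_i\nu_{i,j-q}(y)\le4\cdot10^7q^{3/2}g^4\kappa\,\mu(y)\le P\kappa\,\mu(y),\tag{7}$$

so $\rho\le P$. ∎

## 4 Finding Small-Ratio Cuts

The potential $\varphi$ depends on the unknown terminals $x_i$. In this section we compute a substitute for it. We first obtain a bound that depends on $t$, and then remove this dependence.

Throughout, $p$ is good, (6) holds, and we keep the notation of Lemma 3.8. Note that $\kappa\ge10^{-3}k/q$. Write $\nu_i=\nu_{i,j-q}$, and let the *owner* $o_i(y)$ be a node $x\in S_i$ with $R_{j-q}(x,y)=\nu_i(y)$. By Lemma 3.7, every vector-valued $\beta$ with $\tau\mathcal E(\beta)\le g$ satisfies

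$$\sum_i\sum_y\nu_i(y)|\beta(o_i(y))-\beta(y)|^2\le\frac{70k\,g^{3/2}}{2^q\sqrt\tau}\le\frac{7\cdot10^8q^{3/2}}g\,\kappa\le\frac\kappa{40}.\tag{8}$$

### 4.1 Rounding with short lists

For a positive function $w$ on $V$ define

$$\mathcal E_w(\beta)=\sum_{xy\in E}c_{xy}\min\{w(x),w(y)\}\left|\frac{\beta(x)}{\sqrt{w(x)}}-\frac{\beta(y)}{\sqrt{w(y)}}\right|^2.$$

For $w\equiv1$ this is $\mathcal E(\beta)$. In the next lemma, the length of the lists affects only the term that comes from $\mathcal E_w$.

**Lemma 4.1** Suppose we are given $w$, positive numbers $C_1,C_2,Y$, and nonempty lists $L_i\subseteq S_i$ of size at most $M$, where $M\ge2$. Let

$$\mathcal Q(\beta)=\|\beta\|^2+\frac{\tau\mathcal E(\beta)}{C_1}+\frac{\tau\mathcal E_w(\beta)}{C_2},\qquad\mathrm{cov}(\beta)=\sum_{i:\ \beta(r_i)=0}\ \max_{x\in L_i}\beta(x)^2.$$

Assume that $\mathrm{cov}(\beta)\ge Y\mathcal Q(\beta)$ for some nonzero $\beta\ge0$. Then in polynomial time, with probability at least $Y/(400kT^2)$, one can find a cut of ratio $O\big(Y^{-1}\sqrt{(C_1+C_2\ln M)/\tau}\big)$.

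*Proof:* Consider the semidefinite program with vectors $v_x$ for $x\in V$ and $\xi_{i,x}$ for $x\in L_i$. It maximizes $\sum_{i,x}|\xi_{i,x}|^2$ subject to

$$\mathcal Q(v)\le1,\qquad\xi_{i,x}\cdot v_x=|\xi_{i,x}|^2,\qquad\xi_{i,x}\cdot v_{r_i}=0,\qquad\xi_{i,x}\cdot\xi_{i,x'}=0\quad(x\ne x').$$

It has a one-dimensional solution of value at least $Y$. To see this, scale $\beta$ so that $\mathcal Q(\beta)=1$ and take $v=\beta$. For each $i$ with $\beta(r_i)=0$, take $\xi_{i,x}=\beta(x)$ at one maximizing $x$. Let all other $\xi_{i,x}$ be zero.

Compute a solution of value at least $Y/2$. Note that $\sum_{x\in X}|v_x|^2\le T$. Let $\hat v_x=v_x/|v_x|$; if $v_x=0$, let $\hat v_x$ be a fixed unit vector orthogonal to the whole solution. Let $e_{i,x}$ be the unit vector along $\xi_{i,x}$, or zero if $\xi_{i,x}=0$. Then

$$|\xi_{i,x}|=|v_x|\ e_{i,x}\cdot(\hat v_x-\hat v_{r_i}).$$

*Choosing a scale.* Order $L_i\cup\{r_i\}$ with $r_i$ first and the other nodes by nonincreasing $|v_x|$. Measure the distance between nodes by $|\hat v_x-\hat v_{x'}|$. For $n\ge0$, form $N_{i,n}$ by scanning the nodes in this order, and keeping a node if it is farther than $2^{1-n}$ from all nodes already kept. Thus $N_{i,0}=\{r_i\}$. Put

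$$W_n=\sum_i\ \sum_{x\in N_{i,n}\setminus\{r_i\}}|v_x|^2.$$

Take $n^*$ so large that distinct directions are more than $2^{1-n^*}$ apart. For $x\in L_i$ let $x^{n^*+1}=x$. For $n=n^*,\dots,0$, let $x^n$ be the first node of $N_{i,n}$ within distance $2^{1-n}$ of $x^{n+1}$. Then

$$\hat v_x-\hat v_{r_i}=\sum_{n=1}^{n^*}\delta_n(x^n),\qquad\text{where }\delta_n(x^n)=\hat v_{x^n}-\hat v_{x^{n-1}}.$$

For fixed $i$ and $n$, the vector $\delta_n(x^n)$ is determined by $x^n$. It has length at most $2^{2-n}$, and it is zero if $x^n=r_i$. If $x^n\ne r_i$, then $|v_{x^n}|\ge|v_x|$, because $x^n$ is no later than $x$ in the order.

Apply Cauchy–Schwarz with $\sum_{n\ge1}2^{-n/2}<2.5$. Then apply Bessel's inequality to each group of nodes $x$ with the same $x^n$. This gives

$$\frac Y2\le2.5\sum_{n}2^{n/2}\sum_i\sum_{x\in L_i}|v_x|^2\big(e_{i,x}\cdot\delta_n(x^n)\big)^2\le40\sum_{n\ge1}2^{-3n/2}W_n.$$

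So some $n\ge1$ has $W_n\ge2^nY/200$. Since $W_n\le kT$, we can find such an $n$ by enumeration. Fix it.

*The random potential.* Let $\lambda=10\cdot2^n\sqrt{\ln M}$. For a standard Gaussian vector $\gamma$, define

$$\zeta_x=\exp\big(\lambda\gamma\cdot\hat v_x/2-\lambda^2/4\big),\qquad\beta_\gamma(x)=|v_x|\,\zeta_x.$$

Weighting the distribution of $\gamma$ by $\zeta_x^2$ shifts its mean to $\lambda\hat v_x$.

Fix $i$ and $x\in N_{i,n}\setminus\{r_i\}$ with $v_x\ne0$, and consider this shifted distribution. For another node $x'\in N_{i,n}$ at distance $D>2^{1-n}$, the variable $\gamma\cdot(\hat v_x-\hat v_{x'})$ has mean $\lambda D^2/2$ and standard deviation $D$. It is nonpositive with probability at most $\exp(-\lambda^2D^2/8)\le M^{-50}$. So with probability at least $0.9$, the node $x$ is the unique maximizer of $\gamma\cdot\hat v_{x'}$ over $N_{i,n}$.

Moreover, $\ln(\beta_\gamma(x)^2/\beta_\gamma(r_i)^2)$ is either infinite or Gaussian with standard deviation at least 16. With probability at least $0.9$ it has absolute value at least 1. In that case $|\beta_\gamma(x)^2-\beta_\gamma(r_i)^2|\ge0.63\,\beta_\gamma(x)^2$.

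For fixed $i$, the events "$x$ is the unique maximizer" are disjoint. Summing over them, we obtain under the unshifted distribution

$$\mathbb E\,\mathrm{gain}(\beta_\gamma)\ge0.8\cdot0.63\,W_n\ge W_n/2.$$

We turn to the cost. We have $\mathbb E\zeta_x^2=1$ and $\mathbb E\zeta_x\zeta_y=\exp(-\lambda^2|\hat v_x-\hat v_y|^2/8)$. Hence $\mathbb E\|\beta_\gamma\|^2\le1$, and

$$\mathbb E(\beta_\gamma(x)-\beta_\gamma(y))^2\le2|v_x-v_y|^2+\tfrac12\lambda^2\min\{|v_x|,|v_y|\}^2\,|\hat v_x-\hat v_y|^2.$$

Suppose that $w(y)\le w(x)$. The distance from $v_y$ to the ray through $\hat v_x$ is at least $\frac12|v_y||\hat v_x-\hat v_y|$. It is at most $|v_y-\sqrt{w(y)/w(x)}\,v_x|$, whose square is the coefficient of $c_{xy}$ in $\mathcal E_w(v)$. Therefore $\mathbb E\,\mathcal E(\beta_\gamma)\le2\mathcal E(v)+2\lambda^2\mathcal E_w(v)$, and by Cauchy–Schwarz

$$\mathbb E\,\mathrm{cost}(\beta_\gamma)\le\bar c,\qquad\text{where }\bar c=\sqrt{2(C_1+\lambda^2C_2)/\tau}.$$

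*Sampling.* Let $\Theta=\mathrm{gain}(\beta_\gamma)-W_n\mathrm{cost}(\beta_\gamma)/(4\bar c)$. Then $\mathbb E\Theta\ge W_n/4\ge Y/400$. Whenever $\Theta>0$, Lemma 3.1 gives a cut of ratio at most $8\bar c/W_n$. The factors $2^n$ cancel, so this is the claimed bound.

To find such a $\gamma$, choose $x\in X$ uniformly and draw $\gamma$ with mean $\lambda\hat v_x$. Relative to the standard Gaussian, this distribution has density $\pi=\frac1T\sum_{x\in X}\zeta_x^2$. Under it, $\Theta/\pi$ has mean at least $Y/400$. Also $\Theta\le k\max_{x\in X}|v_x|^2\zeta_x^2\le kT^2\pi$. So $\Theta>0$ with probability at least $Y/(400kT^2)$. ∎

Taking the terminal sets themselves as the lists gives our first bound.

**Theorem 4.2** Suppose that $p$ is good and (6) holds. Given $p$ and the index $j$ of Lemma 3.8, one can find a cut of ratio $O(q^{3/2}\sqrt{g\ln t}\,/k)$ in polynomial time, with probability $1/\mathrm{poly}(T)$.

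*Proof:* Take $L_i=S_i$, $M=t$, $w\equiv1$ and $C_1=C_2=2$, so that $\mathcal Q(\varphi)=1$. We have $\varphi(o_i(y))^2\ge\frac12\varphi(y)^2-(\varphi(o_i(y))-\varphi(y))^2$. By (8),

$$\mathrm{cov}(\varphi)\ge\sum_{i\in I'}\sum_yR_{j-q}(x_i,y)\,\varphi(o_i(y))^2\ge\frac{\kappa^*}2-\frac\kappa{40}\ge\frac\kappa4.$$

Apply Lemma 4.1 with $Y=\kappa/4$. ∎

### 4.2 Removing the dependence on $t$

**Theorem 4.3** Under the assumptions of Theorem 4.2, one can find a cut of ratio $O(q^2g^{3/4}/k)$ in polynomial time, with probability $1/\mathrm{poly}(T)$.

The proof uses two lemmas. The first splits $\varphi$ into pieces indexed by the terminals. The second shows that short lists, drawn without knowledge of $\varphi$, suffice for these pieces. Let $h=\lceil\sqrt g/q\rceil$, and let $1_z$ be the indicator function of $z\in X$.

**Lemma 4.4** There are $s\in\{1,\dots,h\}$ and functions $\beta_z:V\to\mathbb R_{\ge0}$, for $z\in X$, such that with $w_z=R_j^s1_z$,

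(a) $\sum_z\beta_z^2=\varphi^2$;

(b) $\beta_z(y)^2\le P^h\varphi(y)\varphi(z)w_z(y)$ for all $y,z$;

(c) $\tau\sum_z\mathcal E(\beta_z)\le7q\sqrt g$ and $\tau\sum_z\mathcal E_{w_z}(\beta_z)\le14q$.

*Proof:* Let $\varphi_z^0=\varphi\cdot1_z$. For $s\ge1$, let $\varphi_z^s$ vanish on $Z$ and solve

$$\mu\varphi_z^s+\tau\Delta\varphi_z^s=\mu\rho\,\varphi_z^{s-1}\qquad\text{outside }Z.$$

By Lemma 3.8(a) and uniqueness of the solution, $\sum_z\varphi_z^s=\varphi$ for every $s$. The principal submatrix of $\mu+\tau\Delta$ on $V\setminus Z$ has a nonnegative inverse. Hence $0\le\varphi_z^s\le R_j(\rho\varphi_z^{s-1})$, and by induction $\varphi_z^s\le P^s\varphi(z)R_j^s1_z$. So for every $1\le s\le h$, the functions $\beta_z=\sqrt{\varphi\,\varphi_z^s}$ satisfy (a) and (b).

We treat both parts of (c) together. Let $w_z^s$ be the constant 1 in the *first case*, and $R_j^s1_z$ in the *second case*. In both cases $\mu w_z^s+\tau\Delta w_z^s=\mu w_z^{s-1}$.

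Fix $z$ and $s\ge1$. Abbreviate $a=\varphi_z^s$, $a'=\varphi_z^{s-1}$, $w=w_z^s$, $w'=w_z^{s-1}$ and $\chi=a/w$. Note that $w>0$, and that $a'$ vanishes wherever $w'$ does. Logarithmic terms with coefficient zero are read as zero. Define

$$G_z^s(x)=\sum_{y:\,xy\in E}c_{xy}\,w(y)\big(\sqrt{\chi(x)}-\sqrt{\chi(y)}\big)^2.$$

We claim that outside $Z$,

$$(\mu+\tau\Delta)(a\ln\chi)+\tau G_z^s\le\mu\rho\,a'\ln(Pa'/w').\tag{9}$$

Let $x\notin Z$. If $a(x)=0$, the equation for $a$ forces $\mu\rho a'$ to vanish at $x$, and $a$ to vanish at all neighbors of $x$. Both sides of (9) are then zero. If $a(x)>0$, write for all $y$

$$a(y)\ln\chi(y)=\Big[(1+\ln\chi(x))\,a(y)-\chi(x)w(y)\Big]+w(y)\Big[\chi(y)\ln\frac{\chi(y)}{\chi(x)}-\chi(y)+\chi(x)\Big].$$

The second bracket is zero at $y=x$, and is always at least $(\sqrt{\chi(x)}-\sqrt{\chi(y)})^2$. So applying $\mu+\tau\Delta$ to the second term, at $x$, gives at most $-\tau G_z^s(x)$. Applying it to the first bracket gives the value at $x$ of $\mu\,[(1+\ln\chi)\rho a'-\chi w']$. By the inequality $\ln r\le r-1$, this is at most $\mu\rho a'\ln(\rho a'/w')$. Since $\rho\le P$, the claim follows.

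Multiply (9) by $\varphi(x)$ and sum over $x$. The matrix $\mu+\tau\Delta$ is symmetric, and both $\varphi$ and $a\ln\chi$ vanish on $Z$. So by Lemma 3.8(a) the first term becomes $\langle\rho\varphi,a\ln\chi\rangle$. Now sum over $z$, using $\sum_z\varphi_z^s=\sum_z\varphi_z^{s-1}=\varphi$ and $\langle\rho\varphi,\varphi\rangle=1$. We get

$$\tau\,\mathcal I_s\le\Psi_{s-1}-\Psi_s+\ln P,$$

where

$$\mathcal I_s=\sum_z\sum_x\varphi(x)G_z^s(x),\qquad\Psi_s=\sum_z\Big\langle\rho\varphi,\ \varphi_z^s\ln\frac{\varphi_z^s}{\varphi\,w_z^s}\Big\rangle.$$

In both cases $\Psi_0=0$. Wherever $\varphi(x)>0$, the numbers $\varphi_z^h(x)/\varphi(x)$ form a probability distribution on $z$. In the first case $-\Psi_h$ is an average of the entropies of these distributions, so $\Psi_h\ge-g$. In the second case $\sum_zw_z^h=1$, so $\Psi_h$ is an average of relative entropies and is nonnegative.

Since $\ln P\le2q$, the average of $\tau\mathcal I_s$ over $s=1,\dots,h$ is at most $q\sqrt g+2q$ in the first case, and at most $2q$ in the second. By Markov's inequality, we can choose one $s$ at which each quantity is at most three times its bound.

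It remains to pass to $\beta_z$. We have $\beta_z/\sqrt w=\sqrt{\varphi\chi}$, and for an edge $xy$,

$$w(y)\Big(\sqrt{\varphi(x)\chi(x)}-\sqrt{\varphi(y)\chi(y)}\Big)^2\le2\varphi(x)w(y)\big(\sqrt{\chi(x)}-\sqrt{\chi(y)}\big)^2+2\varphi_z^s(y)\big(\sqrt{\varphi(x)}-\sqrt{\varphi(y)}\big)^2.$$

Summed over $z$, the last term is at most $2(\varphi(x)-\varphi(y))^2$. So in both cases

$$\tau\sum_z\mathcal E_{w_z^s}(\beta_z)\le2\tau\mathcal I_s+2\tau\mathcal E(\varphi)\le2\tau\mathcal I_s+2.$$

This gives (c). ∎

We now draw the lists. Let $M=100P^{2h+1}$ and $\bar\nu_i(z)=\sum_{y\in X}\nu_i(y)w_z(y)$. For each $i$ and $z$, draw $M$ terminals independently, choosing $y$ with probability $\nu_i(y)w_z(y)/\bar\nu_i(z)$. Let $L_{i,z}$ consist of their owners $o_i(y)$. This construction uses only $p$, $j$ and $s$. Let $\mathrm{cov}_z$ denote the function $\mathrm{cov}$ of Lemma 4.1 for the lists $L_{1,z},\dots,L_{k,z}$.

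**Lemma 4.5** $\ \mathbb E\sum_z\mathrm{cov}_z(\beta_z)\ge\kappa/12$.

*Proof:* Give a triple $(i,y,z)\in I'\times X\times X$ the weight $R_{j-q}(x_i,y)\beta_z(y)^2$. By Lemma 4.4(a), the total weight is $\kappa^*$. We discard three kinds of triples.

First, discard those with $\beta_z(o_i(y))<\beta_z(y)/2$. By Lemma 4.4(c), inequality (8) applies to the vector $(\beta_z)_{z\in X}$. So their weight is at most $4\cdot\kappa/40=\kappa/10$.

Second, discard those with $\varphi(z)<\varphi(y)/(10P^h)$. For these, Lemma 4.4(b) gives $\beta_z(y)^2\le\varphi(y)^2w_z(y)/10$. Since $\sum_zw_z(y)=1$, their weight is at most $\kappa^*/10$.

Third, among the remaining triples, discard those with $w_z(y)<\bar\nu_i(z)/M$. For these,

$$\beta_z(y)^2\le10P^{2h}\varphi(z)^2\,\bar\nu_i(z)/M=\varphi(z)^2\,\bar\nu_i(z)/(10P).$$

By (7), $\sum_i\bar\nu_i(z)\le P\kappa\langle w_z,1\rangle=P\kappa\mu(z)$. Since $\sum_yR_{j-q}(x_i,y)=1$, their weight is at most $\kappa\|\varphi\|^2/10\le\kappa/10$.

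The surviving triples thus have weight at least $0.7\kappa$. Fix $i\in I'$ and $z$. If $(i,y,z)$ survives, then each draw equals $y$ with probability at least $\nu_i(y)/M\ge R_{j-q}(x_i,y)/M$. So any set of surviving nodes $y$, of total $R_{j-q}(x_i,\cdot)$-mass $r\le1$, is hit with probability at least $1-e^{-r}\ge r/2$.

Integrate this bound over the level sets of $\beta_z^2$, and use $\beta_z(o_i(y))\ge\beta_z(y)/2$. We obtain

$$\mathbb E\max_{x\in L_{i,z}}\beta_z(x)^2\ge\frac18\sum_{y:\ (i,y,z)\text{ survives}}R_{j-q}(x_i,y)\beta_z(y)^2.$$

As $\beta_z(r_i)=0$ for $i\in I'$, summing over $i$ and $z$ proves the lemma. ∎

*Proof of Theorem 4.3:* The algorithm tries every $s\le h$ and every $z\in X$. Consider the value of $s$ given by Lemma 4.4. For any lists,

$$\sum_z\mathrm{cov}_z(\beta_z)\le k\sum_{x\in X}\varphi(x)^2\le kT.$$

By Lemma 4.5, the sum is therefore at least $\kappa/24$ with probability at least $\kappa/(24kT)$. Suppose that this happens.

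Let $\mathcal Q_z$ be the form of Lemma 4.1 with $w=w_z$, $C_1=7q\sqrt g$ and $C_2=14q$. By Lemma 4.4, $\sum_z\mathcal Q_z(\beta_z)\le3$. Hence some nonzero $\beta_z$ has $\mathrm{cov}_z(\beta_z)\ge(\kappa/72)\mathcal Q_z(\beta_z)$.

We have $\ln M=O(hq)=O(\sqrt g)$; in particular $M$ is polynomially bounded in $T$. Lemma 4.1 now gives a cut of ratio

$$O\left(\frac{\sqrt{q\sqrt g}}{\kappa\sqrt\tau}\right)=O\left(\frac{qJ\cdot q^{1/2}g^{1/4}}k\right)=O\left(\frac{q^2g^{3/4}}k\right).$$

Since $\kappa\ge10^{-3}k/q$, the probability of success is $1/\mathrm{poly}(T)$. ∎

### 4.3 Computing the cut

*Proof of Theorem 2.2:* For each distribution $p$ produced by Lemma 3.4, run the test of Lemma 3.6. If it returns a cut, we are done. Otherwise, for each $j\in\{0,\dots,m\}$, run the procedures of Theorems 4.2 and 4.3 polynomially many times. Return the cut of smallest ratio found.

One of the distributions is good, and for that distribution one index $j$ satisfies Lemma 3.8. So with probability at least $1/2$, the returned cut meets the bounds of both theorems. Since $g=O(\log T)$ and $q=O(\log\log T)$, its ratio is $O(\alpha/k)$. Undoing the scaling of the capacities gives $O(\alpha B/k)$. ∎

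**Remark.** We described the computations over the reals. Once $p$ is rounded to rationals, all the kernels are rational matrices of polynomial bit length. The feasible regions of the semidefinite programs have radius at most exponential in the input length. These programs, the square roots and exponentials, and the Gaussian samples can all be computed with exponentially small error in polynomial time. Such errors affect only the constants above, and the ratios of the candidate cuts are compared exactly.
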